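\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\beta^\star}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{\bf A Cubic Sample Size Threshold for Spurious Local Minima in
Concave-Regularized Sparse Regression with Quadratic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse signals observed through quadratic measurements are often estimated by
least squares with a concave penalty. Existing theory supplies one good local
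minimizer. We determine the sample size at which all nonzero local minimizers in
the relevant region are good. For Gaussian measurement matrices, $s$ nonzero
coefficients of order one, noise level $\sigma$ and large dimension $d$, it is of
order $(s+\sigma)^3\ln d$. Above this size, a weakly convex--concave penalty leaves
only the oracle estimator, up to sign. Below it, every separable concave penalty
fails for some signal, although far fewer samples suffice for recovery. For the
LASSO with moderate noise, the required size jumps from at most $s\ln d$ to
$s^3\ln d$ when the ratio of the largest to the smallest coefficient crosses $3/2$.
Finally, applying the penalty to the direction of the parameter produces a norm,
whose square removes all spurious local minimizers at a sample size linear in $s$.
\end{abstract}

\noindent{\it Keywords:} Nonconvex statistics, Optimization landscape, Oracle
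property, Sample complexity, Support recovery.

\section{Introduction}

Phase retrieval, distance geometry and power system state estimation all lead to
observations that are quadratic in an unknown vector. We study the model
\begin{equation}\label{model}
y_i=\beta^{\star\top}Z_i\bs+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $Z_i$ are known symmetric $d\times d$ matrices, $\bs$ has $s$ nonzero
entries, and $d$ may be much larger than $n$. A standard estimator minimizes
\begin{equation}\label{prob}
F(\beta)=L(\beta)+P(\beta),\quad
L(\beta)=\frac1{4n}\sum_{i=1}^n(\beta^\top Z_i\beta-y_i)^2,\quad
P(\beta)=\sum_{j=1}^dp(|\beta_j|),
\end{equation}
with a concave penalty $p$ such as the LASSO, $\ell_q$, SCAD \citep{FL01} or MCP
\citep{Z10}.

\citet{F18} analyzed the $\ell_q$ penalty in this model. \citet{F26} introduced
weakly convex--concave penalties (WCCP) and proved that, for $n\gtrsim s^4$ and
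under conditions on the design, \emph{some} local minimizer of $F$ is accurate and
vanishes off the true support. They also showed that proximal gradient iterates
accumulate at stationary points. Nothing guarantees that the two points agree. In
linear regression this gap was closed by \citet{LW15,LW17}: with order $s\ln d$
samples, all stationary points in a suitable region are accurate, and for SCAD and
MCP they equal the oracle estimator if the coefficients are not too small. As
\citet{F26} point out, that theory does not cover the quartic loss $L$. This paper
asks whether its conclusion survives, and at what sample size.

Related results do not settle the question. Without sparsity, the landscape of $L$
is benign once $n$ is at least of order $d$, up to logarithms
\citep{SQW18,TDN20,M26}, and \citet{MZ26} treat nuclear norm regularization. With
sparsity, thresholded gradient methods succeed from a spectral start with order
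$s^2\ln d$ samples \citep{CLM16,CNL25}. Order $s\ln d$ suffices from a good start
\citep{S19,CNL25}, or for a lifted convex program that is not known to be tractable
\citep{MRD22}. \citet{C25} gives evidence of hardness below $s^2$ samples. One might
therefore expect the landscape of $F$ to become benign at $s\ln d$ or at $s^2\ln d$.
Neither is correct in general.

We make three contributions, all for Gaussian $Z_i$ and stated here for coefficients
of order one. First, we show that the threshold is $(s+\sigma)^3\ln d$. Above it,
the oracle estimator is, up to sign, the only nonzero local minimizer in a large ball,
and proximal gradient descent finds it. Below it, no concave penalty works for all
signals. The closest earlier lower bound, by \citet{ZWJ17}, also covers a class of
separable penalties, but it concerns linear regression with an adversarial design.
Second, we show that the LASSO escapes the cubic bound when the nonzero coefficients
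differ by a factor less than $3/2$, and that this constant is sharp. Third, we
construct from any WCCP a nonseparable convex regularizer for which the objective has
exactly three stationary points once $n\gtrsim(s+\sigma^2/s)\ln d$.

Section 2 states the assumptions and the threshold results. Section 3 gives the
consequences for optimization and the new regularizer. Section 4 discusses
limitations. All proofs are in Appendices A and B.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the
Frobenius norm. For an index set $J$, $\R^J$ is the space of vectors supported in
$J$, $\beta_J$ is the projection of $\beta$ onto it, and $Z^{IJ}$ is a submatrix of
$Z$. Let $S=\supp(\bs)$ and $\rho=\|\bs\|$. The oracle estimator is a minimizer of
$L$ over $\R^S$.

\section{Finite Sample Statistical Results}

Fix $0<c_1\le c_2$ and put $\kappa=c_2/c_1$. As in \citet{F26}, the signal belongs to
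\[
\mathcal B=\{\beta\in\R^d:\ |\supp(\beta)|=s,\ \ c_1\le|\beta_j|\le c_2
\text{ for }j\in\supp(\beta)\}.
\]
The letters $c,C$ denote positive constants that depend only on $\kappa$.
\emph{With high probability} means with probability at least $1-Cd^{-1/4}$. Two
sample sizes will appear:
\[
n_1=\Big(s+\frac{\sigma^2}{c_1^4s}\Big)\ln d,\qquad
n_3=\Big(s+\frac{\sigma}{c_1^2}\Big)^3\ln d .
\]
If $\sigma\le c_1^2s$, they are of order $s\ln d$ and $s^3\ln d$.

\begin{assumption}\label{a1}
$Z_i=(X_i+X_i^\top)/2$, where the entries of $X_1,\dots,X_n$ are independent
$N(0,1)$. The errors are independent $N(0,\sigma^2)$ with $\sigma\ge0$, and are
independent of the $Z_i$.
\end{assumption}

\begin{assumption}\label{a2}
The function $p:[0,\infty)\to[0,\infty)$ is nonrandom, concave, nondecreasing and
not identically zero, and $p(0)=0$. Its slope at zero is
$\lambda=\lim_{z\downarrow0}p(z)/z\in(0,\infty]$.
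\end{assumption}

\begin{assumption}\label{a3}
$\lambda<\infty$, and $p(z)+\mu z^2/2$ is convex for some $\mu\ge0$.
\end{assumption}

Assumption \ref{a2} allows the $\ell_0$, $\ell_q$ and capped $\ell_1$ penalties, and
$p$ may depend on $n,d,s,\sigma,c_1,c_2$. Every WCCP satisfies Assumptions \ref{a2}
and \ref{a3}. These imply that $p$ is continuously differentiable, with
$\lambda-\mu z\le p'(z)\le\lambda$. We then write $\xi\in\partial P(\beta)$ if
$\xi_j=\sign(\beta_j)p'(|\beta_j|)$ when $\beta_j\ne0$ and $|\xi_j|\le\lambda$ when
$\beta_j=0$. A point $\beta$ is \emph{stationary} if
$-\nabla L(\beta)\in\partial P(\beta)$.

Since $\nabla L(0)=0$, the origin is always a local minimizer of $F$. The first
theorem says that it is the only spurious one in a large ball when $n\gtrsim n_3$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\bs\in\mathcal B$, and suppose that
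\begin{equation}\label{window}
C\sqrt{n_3/n}\le\lambda/c_1^3\le c,\qquad \mu\le\lambda^{2/3}/2 .
\end{equation}
With high probability there is a vector $\hb$ with the following properties.
\begin{itemize}
\item[(i)] The ball $\|\beta\|\le10(\rho^4+\sigma^2)^{1/4}$ contains the level set
$\{F\le F(0)\}$. The local minimizers of $F$ in this ball are exactly $0$ and
$\pm\hb$. The points $\pm\hb$ are the global minimizers, and they are the only
nonzero stationary points in the level set.
\item[(ii)] $\hb\in\R^S$ and $\|\hb-\bs\|\le4\lambda\sqrt s/\rho^2$.
\item[(iii)] $\sign(\hb)=\sign(\bs)$. If $p$ is constant on $[c_1/2,\infty)$, then
$\pm\hb$ are the oracle estimators.
\end{itemize}
\end{theorem}

When $n\ge Cn_3$, the MCP with $\lambda=cc_1^3$ and $\mu=\lambda^{2/3}/2$ meets all
these conditions, because it is constant beyond $2\lambda^{1/3}$. No $\ell_1$ side
constraint is needed. Moreover, the inequality $F(\beta)<F(0)$, which can be checked
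from the data, certifies that a stationary point is globally optimal.

We turn to the converse. A \emph{trap} is a nonzero local minimizer of $F$ that
vanishes on at least half of $S$. Its distance from $\pm\bs$ is at least
$\rho/(\sqrt2\kappa)$. A trap $\tb$ is \emph{deep} if $F(\tb)<F(0)$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that
\begin{equation}\label{below}
Cn_1\le n\le cn_3,\qquad s\ge2,\qquad d\ge(sn)^{3/2}.
\end{equation}
\begin{itemize}
\item[(i)] Let $\kappa\ge5$. For every penalty $p$ there is a signal
$\bs\in\mathcal B$ such that, with high probability, either $F$ has a deep trap, or
$F(\beta)>F(0)$ for all $\beta$ within distance $\rho/2$ of $\pm\bs$.
\item[(ii)] Let $\kappa\ge1$, $\lambda\le c_2^3s/2$ and
$p(c_2)\le\lambda c_1/(5\kappa^3)$. Then for every $\bs\in\mathcal B$, with high
probability $F$ has a deep trap. If also $\lambda/c_1^3\ge\sqrt{n_3/n}$, it has at
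least $\exp(c\lambda/c_1^3)$ deep traps with high probability.
\end{itemize}
\end{theorem}

In the second alternative of (i), the penalty is so heavy that even global
minimization fails. Thus $n_3$ is the exact order of the threshold, over all concave
penalties. Part (ii) shows that no adversarial signal is needed for penalties that
flatten early to avoid bias. Its condition on $p(c_2)$ holds whenever $p$ is constant
beyond $c_1/(5\kappa^3)$.

\begin{remark}
The exponent three comes from two kinds of traps. Take $c_1$ and $c_2$ of order one.
If $\lambda\ll\sqrt{n_3/n}$, it pays to fit the responses using only coordinates
outside $S$, even when $\sigma=0$. The best such fit is a local minimizer, because the
blocks $Z_i^{SS}$ affect it only at second order. If $\lambda\gg1$, consider a fit that
uses $K$ true coordinates. The gradient at each remaining true coordinate has order
$K$, so the penalty can hold these coordinates at zero when $K$ is of order $\lambda$.
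Avoiding both kinds requires $\sqrt{n_3/n}\lesssim\lambda\lesssim1$.
\end{remark}

Some condition on $\kappa$ is necessary in Theorem \ref{t2}(i). For the LASSO we can
identify the critical value.

\begin{theorem}\label{t3}
Let Assumption \ref{a1} hold and let $p(z)=\lambda z$.
\begin{itemize}
\item[(i)] If $\kappa<3/2$ and $C\sqrt{n_3/n}\le\lambda/c_1^3\le cs$, then for every
$\bs\in\mathcal B$, parts (i) and (ii) of Theorem \ref{t1} hold with high probability.
\item[(ii)] If $\kappa>3/2$ and \eqref{below} holds, then for every
$0<\lambda\le c_2^3s/6$ there is $\bs\in\mathcal B$ such that, with high probability,
$F$ has a trap that is deep or has norm at most $\rho$.
\end{itemize}
\end{theorem}

For $\sigma\le c_1^2s$, the range of $\lambda$ in (i) is nonempty as soon as
$n\ge Cs\ln d$. An arbitrarily small change in $\kappa$ can therefore raise the
required sample size by a factor of order $s^2$.

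\section{Consequences for Optimization}

Above the threshold, Theorem \ref{t1} identifies the output of a descent method. Put
$M=n^{-1}\sum_iy_iZ_i$.

\begin{proposition}\label{p1}
Under the conditions of Theorem \ref{t1}, the following holds with high probability.
Let $j$ maximize $M_{jj}$ and let $\beta^0=M_{jj}^{1/2}e_j$, or let $\beta^0$ be any
point with $F(\beta^0)<F(0)$. Suppose that $F(\beta^l)$ is nonincreasing in $l$, that
$\|\beta^{l+1}-\beta^l\|\to0$, and that all accumulation points of $(\beta^l)$ are
stationary. Then $\beta^l$ converges to $\hb$ or to $-\hb$.
\end{proposition}

These three properties are the usual ones for proximal gradient descent with a line
search; see Algorithm 1 and Proposition 2 of \citet{F26}.

Below the threshold, the form of the regularizer must change. Both kinds of traps can
be removed by penalizing the direction of $\beta$. For $\gamma>0$ define $\Omega(0)=0$
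and
\begin{equation}\label{omega}
\Omega(\beta)=\|\beta\|\Big\{\gamma+P\Big(\frac{\beta}{\|\beta\|}\Big)\Big\},\qquad
G(\beta)=L(\beta)+\tfrac12\Omega(\beta)^2 .
\end{equation}
For the LASSO, $\Omega=\gamma\|\cdot\|+\lambda\|\cdot\|_1$ is the vector norm that
underlies the matrix regularizer of \citet{MRD22}. Thresholds proportional to
$\|\beta\|$ also occur in \citet{CNL25} and in the experiments of \citet{F26}. The next
result uses both defining properties of a WCCP.

\begin{proposition}\label{p2}
Under Assumptions \ref{a2} and \ref{a3}, $\Omega$ is a norm whenever $\gamma\ge\mu$.
\end{proposition}

Stationarity for $G$ is then defined through the convex subdifferential of $\Omega^2/2$.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\bs\in\mathcal B$. Suppose that
\[
\gamma=c_1\sqrt s/4,\qquad\mu\le\gamma,\qquad C\sqrt{n_1/n}\le\lambda/c_1\le c .
\]
Then $\alpha=\{1-\Omega(\bs)^2/\rho^4\}^{1/2}$ lies in $[0.96,1]$, and with high
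probability:
\begin{itemize}
\item[(i)] $G$ has exactly three stationary points in $\R^d$. They are two global
minimizers $\pm\hb$ and the origin, which is not a local minimizer.
\item[(ii)] $\hb\in\R^S$ and $\|\hb-\alpha\bs\|\le4\lambda\sqrt s$.
\item[(iii)] If $p$ is constant on $[1/(2\kappa\sqrt s),\infty)$, as is the MCP with
$\mu=\gamma$, then $\sign(\hb)=\sign(\bs)$.
\end{itemize}
\end{theorem}

\begin{remark}
In case (iii), a least squares refit on the selected support gives the oracle
estimator. If $\sigma\ge c_1^2s$ and $d\ge s^2$, the order $n_1$ is necessary for
support recovery by any method. This follows from Fano's inequality: when all nonzero
entries equal $c_1$, each observation carries at most $\rho^4/(2\sigma^2)$ nats about a
uniformly random support, whose entropy is at least $s\ln(d/s)$.
\end{remark}

\section{Discussion}

For sparse linear regression with Gaussian design, recovery and a benign landscape
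require the same order of samples. With quadratic measurements they separate. At
moderate noise, $s\ln d$ samples suffice for recovery, whereas a separable concave
penalty needs $s^3\ln d$ to exclude traps. In the noiseless case there is thus a wide
range of $n$ in which the method of \citet{CNL25} succeeds while the landscape of
\eqref{prob} cannot be made benign.

The results have three limitations. They are proved for full-rank Gaussian matrices and
nonrandom penalties, and the lower bounds require $d$ to be polynomially larger than
$n$. Next, the smallest ratio $\kappa$ that defeats all concave penalties is located
only between $3/2$ and $5$. Finally, Theorem \ref{t4} does not give a polynomial-time
method below $s^2$ samples. Its proof shows that $G(\beta)<G(0)$ forces a correlation of
constant order between $\beta$ and $\bs$, so the difficulty lies in leaving the saddle
point at the origin.

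\appendix
\numberwithin{equation}{section}
\section{Proofs of Theorems 1--3}

Replace $\beta,y,\sigma,p(z)$ by $\beta/\rho,\ y/\rho^2,\ \sigma/\rho^2,\
p(\rho z)/\rho^4$. This divides $F$, $\lambda$ and $\mu$ by $\rho^4$, $\rho^3$ and
$\rho^2$. Unless stated otherwise we use these normalized units and write $x$ for the
unit signal. Its nonzero entries have moduli in $[1/(\kappa\sqrt s),\kappa/\sqrt s]$.
Put
\[
\nu=\sqrt{1+\sigma^2},\qquad\delta_0=\sqrt{\ln d/n},\qquad\delta=\nu\delta_0 .
\]
In terms of the original parameters,
\begin{equation}\label{units}
\delta\sqrt s\asymp\sqrt{n_1/n},\qquad
\rho^3\sqrt\nu\,\delta\asymp c_1^3\sqrt{n_3/n}.
\end{equation}
We may assume that $d$ is large, and each theorem implies $n\ge C\ln d$. Below,
$\eta>0$ is a sufficiently small constant depending on $\kappa$. Constants inside the
proofs do not depend on $\eta$, and those in the theorems are chosen after $\eta$.
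Minimizers are always selected measurably.

Let $\Phi(\beta)=(4n)^{-1}\sum_i(\beta^\top Z_i\beta)^2$ and
$r_i=\beta^\top Z_i\beta-y_i$. For $\beta\neq0$ we always write
\[
t=\|\beta\|,\quad u=\beta/t,\quad k=\|u\|_1,\quad m=\ip ux,\quad Q=4\Phi(u).
\]
Then
\begin{equation}\label{expand}
L(\beta)-L(0)=\tfrac14t^4Q-\tfrac12t^2u^\top Mu,\qquad
\nabla L(\beta)=\frac1n\sum_ir_iZ_i\beta=t\{t^2\nabla\Phi(u)-Mu\}.
\end{equation}

\begin{lemma}\label{conc}
With high probability, $\nu^2/2\le\|y\|^2/n\le2\nu^2$ and
\begin{equation}\label{score}
\|(\nabla\Phi(x)-x)_S\|+\|(Mx-x)_S\|\le C\delta\sqrt{1+s/\ln d}.
\end{equation}
Moreover, for all unit vectors $u_1,\dots,u_4$, with $\ell=\max_a\|u_a\|_1$,
\begin{gather*}
|u_1^\top(M-xx^\top)u_2|\le C\delta\ell,\\
\Big|\frac1n\sum_i(u_1^\top Z_iu_2)(u_3^\top Z_iu_4)
-\frac{\ip{u_1}{u_3}\ip{u_2}{u_4}+\ip{u_1}{u_4}\ip{u_2}{u_3}}2\Big|
\le C(\delta_0\ell+\delta_0^2\ell^2).
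\end{gather*}
\end{lemma}

\begin{proof}
Each $Z_i$ is a standard Gaussian vector in the space of symmetric matrices with the
Frobenius inner product. Let $\zeta_i=x^\top Z_ix$. The matrices $Z_i-\zeta_ixx^\top$ are
independent of $(y,\zeta)$. Hence we may write
\[
M=\frac{\ip y\zeta}{n}xx^\top+\frac{\|y\|}{n}\{W-(x^\top Wx)xx^\top\},
\]
where $W$ has the law of $Z_1$. Gaussian tail bounds and Bernstein's inequality
\citep[Theorem 2.8.1]{V18} give, with high probability, the bound on $\|y\|$ and
\[
|\ip y\zeta/n-1|\le C\delta,\qquad|x^\top Wx|\le C\sqrt{\ln d},\qquad
\|(Wx)_S\|\le C\sqrt{s+\ln d}.
\]
This proves \eqref{score}, because $\nabla\Phi(x)$ is the value of $Mx$ when the errors
are set to zero.

Next take a union bound over supports and over nets of a fixed small radius. With high
probability, for all $l\le d$ and all $l$-sparse unit vectors,
$|u_1^\top Wu_2|\le C\sqrt{l\ln d}$, and by Bernstein's inequality the four-linear
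deviation is at most $C(\delta_0\sqrt l+\delta_0^2l)$. A unit vector with $\ell_1$ norm
at most $\sqrt l$ is a sum of $l$-sparse vectors whose Euclidean norms add up to at most
$2$: sort its entries by size and cut them into blocks. Take $l=\lceil\ell^2\rceil$ and
use multilinearity.
\end{proof}

We use this event without further mention. On it,
\begin{equation}\label{radial}
u^\top Mu=m^2+O(\delta k),\qquad Q=1+O(\delta_0k+\delta_0^2k^2),
\end{equation}
and if $t\le2$ and $\delta(k+\|x\|_1)\le1$, then
\begin{equation}\label{test}
\ip{t^2\nabla\Phi(u)-Mu}{u-x}=(t^2+m)(1-m)+O\big(\delta(k+\|x\|_1)\big).
\end{equation}
The next lemma extends to partial supports a conditioning argument used for $T=S$ by
\citet{CLM16} and \citet{CNL25}.

\begin{lemma}\label{off}
Let $\delta\sqrt s\le1$, and fix $T\subseteq S$ with $T=S$ or $|T|\le s/2$. Let
$\beta\in\R^T$ be a function of $y$ and the blocks $Z_i^{TT}$. With high probability,
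if $\|\beta\|\le2$ then
\[
\max_{j\notin T}|\nabla_jL(\beta)+\ip\beta xx_j|\le C\delta\|\beta\| .
\]
\end{lemma}

\begin{proof}
Let $w=x_{T^c}/\|x_{T^c}\|$, with $w=0$ if $T=S$, and let $\Pi$ be the projection onto
$\R^{T^c}\cap w^\perp$. The responses depend on $Z_i^{T^cT}$ only through
$w^\top Z_i^{T^cT}$. So the matrices $\Pi Z_i^{T^cT}$ are independent of $(\beta,r)$.
Given $(\beta,r)$, the vector $\Pi\nabla L(\beta)$ is therefore centered Gaussian with
covariance $\|r\|^2\|\beta\|^2\Pi/(2n^2)$. Lemma \ref{conc} gives
$\|r\|\le C\nu\sqrt n$ when $\|\beta\|\le2$. Hence
$\|\Pi\nabla L(\beta)\|_\infty\le C\delta\|\beta\|$ with high probability. For the
remaining component, Lemma \ref{conc} gives
$\ip{\nabla L(\beta)}w=-\ip\beta x\|x_{T^c}\|+O(\delta\sqrt s\|\beta\|)$, and
$\|w\|_\infty\le C/\sqrt s$.
\end{proof}

\begin{lemma}\label{rsc}
Let $\delta\le\eta\lambda$ and $\lambda\sqrt s\le\eta$, and put
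$\mathcal U=\{\beta:\|\beta-x\|\le0.1,\ \lambda\|\beta\|_1\le10\}$. For
$\beta,\beta'\in\mathcal U$ and $h=\beta-\beta'$,
\[
\ip{\nabla L(\beta)-\nabla L(\beta')}h\ge\tfrac12\|h\|^2-\eta\lambda\|h_{S^c}\|_1 .
\]
\end{lemma}

\begin{proof}
The expected Hessian at $\beta\in\mathcal U$ is
$\|\beta\|^2I+2\beta\beta^\top-xx^\top$. It is at least $0.79I$, since
$\ip xh^2\le2\ip\beta h^2+0.02\|h\|^2$. As $\delta\|\beta\|_1\le10\eta$, Lemma
\ref{conc} and Young's inequality give
$h^\top\nabla^2L(\beta)h\ge\frac34\|h\|^2-C\delta^2\|h\|_1^2$ for all $h$. Integrate this
along a segment in the convex set $\mathcal U$. Since $\lambda\|h\|_1\le20$,
\[
\delta^2\|h\|_1^2\le2\delta^2s\|h\|^2+2\delta^2\|h_{S^c}\|_1^2
\le2\eta^2\|h\|^2+40\eta^2\lambda\|h_{S^c}\|_1 .\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorems \ref{t1} and \ref{t3}(i).}
Put $\theta=\lambda^{1/3}$. By \eqref{units}, in both cases we may assume
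\[
\sqrt\nu\,\delta\le\eta\lambda,\qquad\lambda\sqrt s\le\eta,\qquad\mu\le\theta^2/2 .
\]
In Theorem \ref{t1} we may also assume $\theta\sqrt s\le\eta$.

\emph{Step 1: the level set.} Suppose $F(\beta)\le F(0)$. We have $F(0)\le\nu^2/2$ and
$p(z)\ge\frac\lambda2\min(z,\theta)$, so $\sum_j\min(|\beta_j|,\theta)\le\nu^2/\lambda$.
At most $\nu^2/\theta^4$ entries exceed $\theta$ in modulus, and therefore
$\lambda\|\beta\|_1\le\nu^2+\nu\theta t$. If $t\ge\sqrt\nu$, then
$\lambda k\le2\nu^{3/2}$ and $\delta_0k\le2\eta$. Now $L(\beta)\le L(0)$ and
\eqref{radial} give $0.9t^2\le2(1+C\eta\nu)$. Thus $t\le2\sqrt\nu$ on the level set, and
a global minimizer exists.

\emph{Step 2: localization.} Let $\beta$ be stationary, with $0<t\le10\sqrt\nu$ and
$m\ge0$. Suppose that it is a local minimizer or that $F(\beta)\le F(0)$. We show that
$\beta\in\mathcal U$. Put $\xi=-\nabla L(\beta)$ and $\pi=\ip\xi\beta/t^2$. Then
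\begin{equation}\label{pi}
t^2Q+\pi=u^\top Mu,\qquad\max\{0,\lambda k/t-\mu\}\le\pi\le P(\beta)/t^2 ,
\end{equation}
where the bounds on $\pi$ follow from weak convexity and concavity. Since
$C\delta k\le\lambda k/(2t)$, \eqref{radial} yields
\[
A:=t^2Q+\frac{\lambda k}{2t}\le m^2+\mu\le2 .
\]
It follows that $\delta k\le40\eta$ and $Q=1+O(\eta)$. Because $k\ge1$, the inequality of
arithmetic and geometric means gives $A\ge3(0.9\lambda^2/16)^{1/3}\ge\theta^2\ge2\mu$.
Hence $A\le2m^2$, and
\begin{equation}\label{apriori}
m^2\ge\theta^2/2,\qquad t\le1.5m,\qquad\lambda k\le6m^2,\qquad
u^\top Mu=(1+O(\eta))m^2 .
\end{equation}

We claim that $\pi\le2t^2Q$. The map $z\mapsto P(zu)$ is concave on $(0,\infty)$. At a
local minimizer, the second derivative of $z\mapsto L(zu)$ must therefore be
nonnegative. This reads $3t^2Q\ge u^\top Mu$, which is the claim. If instead
$F(\beta)\le F(0)$, then \eqref{expand} and \eqref{pi} give
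$0\ge-t^4Q/4+t^2\pi/2$, which is stronger. The claim and \eqref{pi} imply
\begin{equation}\label{second}
t\ge m/2,\qquad\pi\le\tfrac23(1+C\eta)m^2 .
\end{equation}

Take the inner product of $t^2\nabla\Phi(u)-Mu+\xi/t=0$ with $u-x$, and use \eqref{test},
\eqref{apriori} and $\ip\xi x\le\lambda\|x\|_1$. After division by $m\le1$ we obtain
\begin{equation}\label{key}
1-m+\pi\le C\eta+(1+C\eta)E,\qquad E:=\frac{\lambda\|x\|_1}{tm}.
\end{equation}
In Theorem \ref{t1}, $tm\ge m^2/2\ge\theta^2/4$, so $E\le4\theta\sqrt s\le4\eta$. In
Theorem \ref{t3}(i), $\pi=\lambda k/t$ and $m\le k\|x\|_\infty$, so \eqref{second} gives
\[
E=\frac{\pi\|x\|_1}{km}\le\tfrac23(1+C\eta)\|x\|_\infty\|x\|_1\le\tfrac23(1+C\eta)\kappa .
\]
As $\kappa<3/2$, \eqref{key} forces $m\ge c$, and then $E\le2\eta/m^2\le C\eta$. In both
cases \eqref{key} gives $m=1-O(\eta)$ and $\pi=O(\eta)$, so $t=1+O(\eta)$ by \eqref{pi}.
Also $\lambda\|\beta\|_1\le9$ by \eqref{apriori}. Thus $\beta\in\mathcal U$.

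\emph{Step 3: uniqueness.} We use a primal--dual witness, as in \citet{LW17}. Let $\hb$
minimize $F$ over $\R^S$, with $\ip\hb x\ge0$. By \eqref{radial}, $\|\hb\|\le2$ and
$F(\hb)\le F(x)\le F(0)-1/4+C\eta$. Lemma \ref{off} shows that
$\hat\xi=-\nabla L(\hb)$ satisfies $\|\hat\xi_{S^c}\|_\infty\le\lambda/2$ with high
probability. So $\hb$ is stationary in $\R^d$, and it lies in $\mathcal U$ by Step 2.

Let $\beta$ be any point as in Step 2, and put $h=\beta-\hb$. The vector
$\hat\xi+\frac\lambda2\sign(h_{S^c})$ belongs to $\partial P(\hb)$. Weak convexity
therefore gives $\ip{\xi-\hat\xi}h\ge\frac\lambda2\|h_{S^c}\|_1-\mu\|h\|^2$. Adding the
inequality of Lemma \ref{rsc},
\[
0\ge(\tfrac12-\mu)\|h\|^2+(\tfrac12-\eta)\lambda\|h_{S^c}\|_1 .
\]
Hence $h=0$. As $F$ is even, (i) follows.

\emph{Step 4: accuracy.} Lemma \ref{rsc} and \eqref{score} give
\[
\tfrac12\|\hb-x\|\le\|\hat\xi_S\|+\|(\nabla L(x))_S\|\le2\lambda\sqrt s,
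\]
which is (ii). In Theorem \ref{t1} the error is at most $4\eta^3/s<1/(2\kappa\sqrt s)$.
So the signs are correct, and $|\hb_j|>c_1/2$ on $S$ in the original units. If $p$ is
constant there, then $(\nabla L(\hb))_S=0$. Any oracle estimator has norm at most $2$.
On that ball in $\R^S$,
$L(\beta)-L(0)=\frac14\|\beta\beta^\top-xx^\top\|_F^2-\frac14+O(\eta)$, so any oracle
estimator lies in $\pm\mathcal U$. By Lemma \ref{rsc} it equals $\pm\hb$. \qed

\medskip
To prove the lower bounds, we construct local minimizers on coordinate subspaces and
extend them by the following observation.

\begin{lemma}\label{ext}
Under Assumption \ref{a2}, let $\tb$ be a local minimizer of $F$ on $\R^J$ with
$|\nabla_jL(\tb)|<\lambda$ for all $j\notin J$. Then $\tb$ is a local minimizer on $\R^d$.
\end{lemma}

\begin{proof}
Choose $\lambda'$ strictly between $\max_{j\notin J}|\nabla_jL(\tb)|$ and $\lambda$. For
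$\beta$ near $\tb$ we have $L(\beta)\ge L(\beta_J)-\lambda'\|\beta_{J^c}\|_1$ and
$P(\beta_{J^c})\ge\lambda'\|\beta_{J^c}\|_1$. Hence $F(\beta)\ge F(\beta_J)\ge F(\tb)$.
\end{proof}

\begin{lemma}[Traps outside the support]\label{null}
Under Assumptions \ref{a1} and \ref{a2}, let $n\ge C\ln d$, $d\ge(sn)^{3/2}$ and
$\lambda\le10^{-3}\sqrt\nu\,\delta$. With high probability, $F$ has a deep trap $\tb$
with $\tb_S=0$.
\end{lemma}

\begin{proof}
Obtain $Z_i'$ from $Z_i$ by replacing $Z_i^{SS}$ with an independent copy. The $Z_i'$ are
independent of $y$. Define $L'$ and $F'$ from the data $(y_i,Z_i')$, and put
$q(\beta)=(\beta^\top Z_i'\beta)_{i\le n}$. On $\R^{S^c}$ we have $F'=F$ and
$\nabla L'=\nabla L$. We will show that $F'$ has a nonzero global minimizer in $\R^{S^c}$.

\emph{Step 1: $F'$ attains its minimum on every $\R^J$.} The map $(v,Z')\mapsto q(v)$ is a
submersion wherever $v\ne0$. By the parametric transversality theorem
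\citep[Chapter 2]{GP74}, almost surely $0$ is a regular value of $q$ on
$\R^I\setminus\{0\}$ for every $I$. Take a minimizing sequence $\beta^l\in\R^J$. If it has
a bounded subsequence, we are done. Otherwise we may assume that $\|\beta^l\|\to\infty$ and
$\beta^l/\|\beta^l\|\to v$. Then $q(v)=0$, because $L'(\beta^l)$ is bounded. With
$I=\supp(v)$, the infimum is at least $|I|\,p(\infty)$. By regularity, the cone $q(\R^I)$
contains a neighborhood of $0$, so it equals $\R^n$. A solution of $q(\beta)=y$ in $\R^I$
has $F'(\beta)\le|I|\,p(\infty)$ and thus attains the infimum. The argument also applies
when $p\equiv0$.

\emph{Step 2: negative curvature.} Let $D=\lceil C_2n\ln d\rceil\le d$, with $C_2\ge1$ to be
chosen. For $|J|=D$ and a unit vector $a\in\R^n$, put $W_J(a)=\sum_ia_i(Z_i')^{JJ}$. We
claim that, with high probability, every $W_J(a)$ has more than $n$ negative eigenvalues.

A net argument gives $\|W_J(a)\|\le C_1\sqrt{D\ln d}$ for all $J$ and $a$, with $C_1$
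absolute. Let $f(J,a)$ be the Frobenius distance from $W_J(a)$ to the positive
semidefinite cone. For fixed $(J,a)$ this is a $1$-Lipschitz function of a standard
Gaussian vector. By symmetry $\mathbb Ef^2=D(D+1)/4$, and the variance is at most $1$. So
$\mathbb Ef\ge D/2$ and $\mathbb P(f\le D/4)\le e^{-D^2/32}$. Take a union bound over the
at most $d^D$ sets $J$ and a $d^{-1}$-net of at most $(3d)^n$ unit vectors. Moving $a$ by
$d^{-1}$ changes $f$ by at most $C_1D\sqrt{\ln d}/d\le D/8$. Hence $f\ge D/8$ for all $J$
and $a$. If $W_J(a)$ had at most $n$ negative eigenvalues, then
$f\le C_1\sqrt{nD\ln d}$. This is impossible for $C_2>64C_1^2$, proving the claim.

Now let $r=q(\beta)-y\neq0$ and $|J|=D$. By the claim, there is $h\in\R^J$ with
$\beta^\top Z_i'h=0$ for all $i$ and $\sum_ir_ih^\top Z_i'h<0$. For this $h$,
\begin{equation}\label{neg}
h^\top\nabla^2L'(\beta)h=\frac2n\sum_i(\beta^\top Z_i'h)^2+\frac1n\sum_ir_ih^\top Z_i'h<0 .
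\end{equation}

\emph{Step 3: global minimizers of $F'$ are $D$-sparse.} If $|J|=D$, then $L'$ has a
minimizer on $\R^J$ by Step 1, and its residual is zero by \eqref{neg}. Therefore
$\min F'\le D\,p(\infty)$. Suppose that a global minimizer $\beta$ of $F'$ has more than $D$
nonzero entries. On their span, $P$ is concave near $\beta$, so $\nabla^2L'(\beta)$ is
positive semidefinite there. By \eqref{neg}, $r=0$ and hence $\nabla L'(\beta)=0$.
Optimality forces the left derivative of $p$ to vanish at each nonzero $|\beta_j|$. By
concavity and monotonicity, $p(|\beta_j|)=p(\infty)>0$. Then $F'(\beta)>D\,p(\infty)$, a
contradiction.

\emph{Step 4: $\min F'<F(0)$.} The matrix $W=\sum_iy_iZ_i'/\|y\|$ has the law of $Z_1$. Let
$l=\lfloor n/\ln d\rfloor\le d^{2/3}$. The entries $W_{1j}$, $j\ge2$, are independent, and
each lies in $[\frac12\sqrt{\ln d},\sqrt{\ln d}]$ with probability at least
$cd^{-1/4}/\sqrt{\ln d}$. With high probability at least $l$ of them do. Let $J$ consist of
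the first $l$ such indices, and put $v=(e_1+l^{-1/2}\sum_{j\in J}e_j)/\sqrt2$. Given
$(W_{1j})_{j\ge2}$, the variable $v^\top Wv$ is Gaussian with variance $1/2$ and mean in
$[\sqrt{n/8},\sqrt n]$. Also, given $(y,W)$, the variable $\|q(v)\|^2-(v^\top Wv)^2$ is
$\chi^2_{n-1}$. So with high probability $v^\top Wv\ge\sqrt n/4$, $\|q(v)\|^2\le6n$ and
$\|y\|\ge\nu\sqrt n/2$. Since $\|v\|_1\le\sqrt2/\delta_0$ and $p(z)\le\lambda z$,
\[
F'(zv)-F(0)\le\tfrac32z^4-\tfrac1{16}\nu z^2+\sqrt2\cdot10^{-3}\nu^{3/2}z .
\]
This is negative at $z=\sqrt\nu/10$.

\emph{Step 5: symmetry.} For $|U|=s$, let $\mathcal E_U$ be the event that some global
minimizer of $F'$ vanishes on $U$. The law of $F'$ is invariant under permutations of the
coordinates, so $\mathbb P(\mathcal E_U)$ does not depend on $U$. A set of size at most $D$
meets at most a fraction $sD/d\le Cd^{-1/3}\ln d$ of the sets $U$. Averaging over $U$ and
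using Step 3, we find that $\mathcal E_S$ holds with high probability.

Let $\tb$ minimize $F$ on $\R^{S^c}$, as a function of $y$ and the blocks $Z_i^{S^cS^c}$. On
$\mathcal E_S$ it minimizes $F'$ globally. Hence $F(\tb)<F(0)$ by Step 4, and
$|\nabla_jL(\tb)|=|\nabla_jL'(\tb)|\le\lambda$ for $j\in S$. Given $y$ and the
$Z_i^{S^cS^c}$, each of these derivatives is a centered, possibly degenerate, Gaussian
variable. It equals $\pm\lambda$ with probability zero. Lemma \ref{ext} completes the proof.
\end{proof}

For the second kind of trap, fix $T\subset S$ of size $K$ with
\begin{equation}\label{Kcond}
\eta^{-2}\delta^2s^2\le K\le s/2 .
\end{equation}
Put $\omega=\|x_T\|\asymp\sqrt{K/s}$. Then $\delta\sqrt K\le C\eta\omega^2$ and
$\delta\le C\eta\omega\|x_{T^c}\|_\infty$. By \eqref{radial},
\begin{equation}\label{onT}
Q=1+O(\eta),\qquad u^\top Mu=m^2+O(\eta\omega^2)\qquad\text{for all unit }u\in\R^T.
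\end{equation}
Let $\tb\in\R^T$ be a function of $y$ and the $Z_i^{TT}$. By Lemma \ref{off}, with high
probability $\|\tb\|\le2\omega$ implies
\begin{equation}\label{offT}
\max_{j\notin T}|\nabla_jL(\tb)|\le(\|\tb\|+C\eta\omega)\,\omega\|x_{T^c}\|_\infty .
\end{equation}

\begin{lemma}[Traps inside the support]\label{part}
Let Assumptions \ref{a1} and \ref{a2} and \eqref{Kcond} hold. Suppose that, in the original
or equivalently the normalized units,
\begin{equation}\label{two}
P(\bs_T)\le0.23\|\bs_T\|^4,\qquad\|\bs_T\|^2\|\bs_{T^c}\|_\infty\le0.95\lambda .
\end{equation}
With high probability, $F$ has a deep trap in $\R^T$ with at least $K/(6\kappa^2)$ nonzero
entries.
\end{lemma}

\begin{proof}
On $\R^T$, $F$ is lower semicontinuous, and it is coercive by \eqref{onT}. Let $\tb=tu$ be a
minimizer. Then
\[
F(\tb)-F(0)\le F(x_T)-F(0)\le(-\tfrac14+C\eta+0.23)\omega^4\le-0.01\omega^4 .
\]
Since $z\mapsto P(zu)$ is nondecreasing, the derivative of $z\mapsto L(zu)$ at $t$ is
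nonpositive. Thus $t^2Q\le u^\top Mu$ and $t\le(1+C\eta)\omega$. By \eqref{offT},
\eqref{two} and Lemma \ref{ext}, $\tb$ is a deep trap. Finally,
$F(\tb)-F(0)\ge-(u^\top Mu)^2/(4Q)$, so \eqref{onT} gives $m^2\ge\omega^2/6$. As
$m^2\le\|x_{\supp(\tb)}\|^2$, the bound on the support follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t2}.}
We use the original units and put $\Lambda=\lambda/c_1^3$. By \eqref{units} there is
$c_0\le1$ such that Lemma \ref{null} gives a deep trap for every $\bs\in\mathcal B$ when
$\Lambda\le c_0\sqrt{n_3/n}$. So assume $\Lambda>c_0\sqrt{n_3/n}$. Then \eqref{units} also
gives $\Lambda\ge cs^{3/2}\delta=c\,\delta^2s^2/(\delta\sqrt s)$. Consequently, for any
prescribed constant $B$, the constants in \eqref{below} can be chosen so that, for every
signal in $\mathcal B$,
\begin{equation}\label{large}
\Lambda\ge B,\qquad\min(\Lambda,s)\ge B\delta^2s^2 .
\end{equation}
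With $B$ large, each value of $K$ chosen below satisfies \eqref{Kcond}.

(i) Let $a=5c_1$ and $K=\min\{\lfloor4.7\lambda/a^3\rfloor,\lfloor s/2\rfloor\}$. Suppose
first that $p(a)\le0.23Ka^4$. Let $\bs$ equal $a$ on a set $T$ of size $K$ and $c_1$ on
$s-K$ further coordinates. The first inequality in \eqref{two} holds by assumption. The
second holds because $Ka^2c_1\le0.94\lambda$. Lemma \ref{part} gives a deep trap.

Suppose now that $p(a)>0.23Ka^4$. If $K=\lfloor4.7\lambda/a^3\rfloor$, then
$K\ge4.6\lambda/a^3$ by \eqref{large}, and $p(a)>\lambda a$ contradicts concavity. So
$K=\lfloor s/2\rfloor\ge s/3$, and concavity yields $p(z)\ge8sc_1^3\min(z,c_1)$ for all $z$.
Let all nonzero entries of $\bs$ equal $c_1$, and pass to normalized units. With
$\Sigma=\sum_j\min(|\beta_j|,s^{-1/2})$, we have $P(\beta)\ge8\Sigma/\sqrt s$ and
$\|\beta\|_1\le\Sigma+t^2\sqrt s$. If $\beta$ is within distance $1/2$ of $\pm x$, then
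$t\le3/2$ and $\Sigma\ge\sqrt s/2$. Since $\delta\sqrt s\le\eta$, \eqref{expand} and
\eqref{radial} give
\[
F(\beta)-F(0)\ge-\frac{t^2}2-C\delta t\|\beta\|_1+\frac{8\Sigma}{\sqrt s}
\ge-\frac98+4-C\eta>0 .
\]

(ii) Let $K=\lfloor0.95\lambda/c_2^3\rfloor$, so that $0.9\lambda/c_2^3\le K\le s/2$. For
every $\bs\in\mathcal B$ and every $T\subset S$ of size $K$, the second inequality in
\eqref{two} holds. So does the first, because
\[
P(\bs_T)\le\frac{K\lambda c_1^4}{5c_2^3}\le\tfrac29K^2c_1^4\le0.23\|\bs_T\|^4 .
\]
By Lemma \ref{part} and Markov's inequality, with high probability at least half of these
sets $T$ support a deep trap with at least $K/(6\kappa^2)$ nonzero entries. Since $K\le s/2$,
the support of one such trap is contained in at most a fraction $2^{-K/(6\kappa^2)}$ of the
sets $T$. Counting both signs, there are at least $2^{K/(6\kappa^2)}$ deep traps. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t3}(ii).}
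As above, either Lemma \ref{null} applies or \eqref{large} holds. Assume the latter. Since
$\kappa>3/2$, we can fix $\tau>0$ with $1/3<\tau^2<\min\{1/2,1-1/\kappa\}$. Then
$\tau(1-\tau^2)>1/3$. Put
\[
a=c_2,\qquad K=\Big\lfloor\frac{\lambda}{a^3\tau(1-\tau^2)}\Big\rfloor\le\frac s2,\qquad
\lambda_K=Ka^3\tau(1-\tau^2)\le\lambda .
\]
By \eqref{large}, condition \eqref{Kcond} holds and $K\ge1/\eta$. Let $\bs$ equal $a$ on a
set $T$ of size $K$ and $a/\kappa$ on $s-K$ further coordinates. Pass to normalized units,
so that $\omega^2=Ka^2$. On $\R^T$ define
\[
H(\beta)=\tfrac14\|\beta\|^4-\tfrac12\ip\beta x^2+\lambda_K\|\beta\|_1 .
\]
The point $\tau x_T$ is stationary for $H$. At this point the smooth part of $H$ has Hessian
\[
\tau^2\omega^2I+(2\tau^2-1)x_Tx_T^\top\succeq(3\tau^2-1)\omega^2I .
\]
Hence $H(\beta)\ge H(\tau x_T)+c\omega^2\|\beta-\tau x_T\|^2$ on a ball in $\R^T$ with center
$\tau x_T$ and radius $c\omega$. By \eqref{onT} and $\lambda-\lambda_K\le a^3$, we have
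$|F-F(0)-H|\le C\eta\omega^4$ on this ball. A minimizer $\tb$ of $F$ on the ball therefore
satisfies $\|\tb-\tau x_T\|\le C\sqrt\eta\,\omega$. It is a nonzero local minimizer on $\R^T$,
of norm less than one. By \eqref{offT} and $1/\kappa<1-\tau^2$,
\[
\max_{j\notin T}|\nabla_jL(\tb)|\le(\tau+C\sqrt\eta)Ka^3/\kappa<\lambda_K\le\lambda .
\]
Lemma \ref{ext} shows that $\tb$ is a trap. \qed

\section{Proofs of Propositions 1 and 2 and Theorem 4}

\noindent{\bf Proof of Proposition \ref{p1}.}
In the notation of the proof of Theorem \ref{t1}, Lemma \ref{conc} gives
$t^2:=M_{jj}\ge1/s-C\delta\ge1/(2s)$ and $4\Phi(e_j)\le1.1$. Since $\theta\sqrt s\le\eta$,
\[
F(te_j)-F(0)\le-t^4/5+\theta^3t<0 .
\]
The iterates stay in the compact set $\{F\le F(\beta^0)\}$, whose only stationary points are
$\pm\hb$. A bounded sequence with finitely many accumulation points and vanishing increments
converges. \qed

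\medskip
\noindent{\bf Proof of Proposition \ref{p2}.}
Only convexity needs proof. For a unit vector $u$ and $\xi\in\partial P(u)$, put
\begin{equation}\label{sub}
g=\xi+bu,\qquad b=\gamma+P(u)-\ip\xi u .
\end{equation}
Concavity of $p$ gives $b\ge\gamma$. For any unit vector $w$, weak convexity gives
\[
\Omega(w)-\ip gw=P(w)-P(u)-\ip\xi{w-u}+\frac b2\|w-u\|^2\ge\frac{\gamma-\mu}2\|w-u\|^2\ge0,
\]
and the left side vanishes at $w=u$. By homogeneity, $\Omega$ is the supremum of the linear
functions $\ip g\cdot$. So it is convex, and $g\in\partial\Omega(u)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t4}.}
Normalize the data as in Appendix A, and divide $\gamma$ and $p$ by $\rho$. This divides $G$ by
$\rho^4$. By \eqref{units} we may assume
\[
1/(4\kappa)\le\gamma\le1/4,\qquad\mu\le\gamma,\qquad\delta\le\eta\lambda,\qquad
\lambda\sqrt s\le\eta .
\]
Then $\gamma\le\Omega(x)\le\gamma+\eta$, so $\alpha\ge0.96$. The origin is stationary. It is
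not a local minimizer, because
$G(zx)-G(0)=z^4\Phi(x)-\frac12z^2\{x^\top Mx-\Omega(x)^2\}<0$ for small $z\neq0$.

\emph{Localization.} For any unit vector $u$,
$\Omega(u)\ge\gamma+\lambda k-\mu/2\ge\gamma/2+\lambda k$. Hence
$\Omega(u)^2\ge\gamma\lambda k$, and \eqref{radial} gives
\begin{equation}\label{dom}
u^\top Mu\le m^2+\Omega(u)^2/2 .
\end{equation}
In particular, $G(\beta)<G(0)$ implies $m^2>\gamma^2/2$. Now let $\beta\neq0$ be stationary,
with $m\ge0$. Then $t^2\nabla\Phi(u)-Mu+\Omega(u)g=0$ for some $g\in\partial\Omega(u)$. Here
$\ip gu=\Omega(u)$ and $\ip gx\le\Omega(x)$. The inner product with $u$ gives
\begin{equation}\label{rad2}
t^2Q+\Omega(u)^2=u^\top Mu .
\end{equation}
By \eqref{dom}, $t^2Q+\Omega(u)^2/2\le m^2$. So $m\ge\gamma/\sqrt2$ and $\lambda k\le2$, whence
$Q=1+O(\eta)$ and $t\le2$. The inner product with $u-x$ and \eqref{test} give
\[
(t^2+m)(1-m)+\Omega(u)\{\Omega(u)-\Omega(x)\}\le C\eta .
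\]
Since $\Omega(u)\ge\gamma\ge\Omega(x)-\eta$, we obtain $m=1-O(\eta)$ and
$\Omega(u)=\Omega(x)+O(\eta)$. Then \eqref{rad2} gives $t=\alpha+O(\eta)$. Thus
$\beta\in\mathcal U$.

\emph{Uniqueness.} Away from the origin, $\Omega-\lambda\|\cdot\|_1$ is continuously
differentiable and even in each coordinate. Hence, at $\beta\ne0$, a subgradient of
$\Omega^2/2$ is determined on $\supp(\beta)$, and its other entries range freely over
$[-\lambda\Omega(\beta),\lambda\Omega(\beta)]$. Let $\hb$ minimize $G$ on $\R^S$, with
$\ip\hb x\ge0$. Then $0<\|\hb\|\le2$. By Lemma \ref{off}, with high probability
\[
\|(\nabla L(\hb))_{S^c}\|_\infty\le C\delta\|\hb\|\le\lambda\Omega(\hb)/2 .
\]
So $\hb$ is stationary in $\R^d$ and lies in $\mathcal U$. Let $\beta\in\mathcal U$ be
stationary and put $h=\beta-\hb$. Arguing as in Step 3 of the proof of Theorem \ref{t1},
monotonicity of the subdifferential and Lemma \ref{rsc} give
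\[
0\ge\tfrac12\|h\|^2+\{\Omega(\hb)/2-\eta\}\lambda\|h_{S^c}\|_1 .
\]
As $\Omega(\hb)\ge0.9\gamma$, we get $h=0$. Since $G$ is even and coercive, (i) follows.

\emph{Accuracy.} Because $\alpha^2=1-\Omega(x)^2$,
\begin{equation}\label{ridge}
\nabla L(\alpha x)+\alpha\Omega(x)^2x=\alpha^3(\nabla\Phi(x)-x)-\alpha(Mx-x).
\end{equation}
Take $u=x$ and $\xi\in\R^S$ in \eqref{sub}. Then $\|g-\Omega(x)x\|\le\lambda\sqrt s$, and
$\alpha\Omega(x)g$ is a subgradient of $\Omega^2/2$ at $\alpha x$. By \eqref{score} and
\eqref{ridge}, the restriction of $\nabla L(\alpha x)+\alpha\Omega(x)g$ to $S$ has norm at most
$2\lambda\sqrt s$. Monotonicity and Lemma \ref{rsc} give
$\|\hb-\alpha x\|\le4\lambda\sqrt s$, which is (ii).

\emph{Signs.} Let $\check\beta$ be the minimizer of $L(\beta)+\frac12\Omega(x)^2\|\beta\|^2$ on
the Euclidean ball $\mathcal U\cap\R^S$ if it is unique, and let $\check\beta=\alpha x$
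otherwise. By Lemma \ref{rsc}, \eqref{ridge} and \eqref{score}, with high probability the
minimizer is unique and
\[
\|\check\beta-\alpha x\|\le C\delta\sqrt{1+s/\ln d}.
\]
In particular it is interior to the ball. Let $w$ be the component of $\check\beta$ orthogonal
to $x$. The law of $L$ on $\R^S$ is invariant under orthogonal maps that fix $x$. So, when
$w\ne0$, its direction is uniform on the unit sphere of $\R^S\cap x^\perp$. With high
probability, therefore,
\[
\|w\|_\infty\le C\min\{1,\sqrt{\ln d/s}\}\,\|w\|\le C\delta\le C\eta^2/\sqrt s .
\]
Thus $\check\beta$ has the signs of $x$, and the entries of $\check\beta/\|\check\beta\|$ on $S$
exceed $1/(2\kappa\sqrt s)$ in modulus. Since $p$ is constant there,
$\Omega(\beta)=\Omega(x)\|\beta\|$ for $\beta\in\R^S$ near $\check\beta$. So $\check\beta$ is a
local minimizer of $G$ on $\mathcal U\cap\R^S$, where $G$ is strictly convex. Hence
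$\check\beta=\hb$, and (iii) follows. \qed

\end{document}
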